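# Copying Many Rivals without Observing Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Feldman, Kalai and Tennenholtz showed that a player who never sees a payoff can match an informed opponent in any repeated symmetric two-person game. We determine what she can achieve against any number of informed, colluding rivals, and how long it takes. Every symmetric game has an explicit *price of copying*. A single strategy attains this price in all games. When action costs are chosen adversarially, even a fully informed player cannot do better. In a large population the price is zero exactly when the game is monotone, as congestion games and Cournot markets are. With $N$ players and $n\ge\epsilon^{-4}$ actions, coming within $\epsilon$ of the price takes $n^{\Theta(\min\{N,1/\epsilon\})}$ rounds. In monotone population games, the minimax average loss after $n^\beta$ rounds tends to exactly $1/(2\beta)$, for every $\beta\ge1$.

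The results (a) characterize when watching others can replace observing payoffs, and (b) show that the time this takes is exponential in the number of players.

**Keywords:** many-player symmetric games; imitation; unobservable payoffs; monotone games; learning equilibrium

## 1 Introduction

A firm entering a market rarely faces a single incumbent, and a driver in a new city shares the roads with thousands who know them. Such newcomers can easily see what the others do. It is much harder for them to tell what any choice is worth. Can they do as well as the average insider by watching alone?

For one rival, Feldman, Kalai and Tennenholtz [9] showed that they can. In any symmetric two-person game with $n$ actions, their COPYCAT strategy comes within $O(n/\sqrt T)$ of the opponent's average payoff over $T$ rounds. Their stated aim was to find out how little feedback a player needs. Later work treats Markov games [1], behaviorally biased opponents [5] and simpler imitation rules [8], again with two players.

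With more players the picture has been discouraging. Ge, Wang, Li and Jin [11] show that even a player who knows the game may be unable to secure an equal share. They obtain guarantees by requiring the rivals to use a common mixed strategy that changes slowly. Schlag [15] studies a related one-shot guarantee for a player who knows the game.

We place no restriction on the rivals, and the newcomer knows nothing about the payoffs. We find the optimal guarantee in each symmetric game, and the number of rounds needed to reach it. In the long run, observing actions remains a substitute for observing payoffs. The speed of the two-player result, however, does not survive.

### 1.1 How To Be a *Bad* Copycat in a Crowd

One attempt is to choose a single rival and run COPYCAT against him. He may be a decoy who plays badly while his partners play well.

Another is to copy a random rival from the previous round. If the players meet pairwise in Rock, Paper, Scissors and the rivals cycle together, this loses every round.

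Finally, some losses cannot be avoided. Suppose that three players each name a bit, and those in the majority receive 1. Two rivals who share a fresh secret coin each round beat the third player by $1/2$ on average, whatever she knows. We need a benchmark that separates this kind of loss from the loss caused by ignorance.

### 1.2 The Price of Copying

There are $N\ge2$ players and $n$ actions. Let $\Omega$ be the set of multisets of $N-1$ actions. A *symmetric game* gives payoff $u(a;\omega)\in[0,1]$ to any player who plays $a$ while the others play $\omega\in\Omega$. Other bounded ranges are handled by rescaling.

Write $y(\omega)\in\Delta([n])$ for the action frequencies in $\omega$. When the newcomer plays $a$ against $\omega$, her *loss* is the rivals' average payoff minus her own:
$$g_a(\omega)=\sum_b y_b(\omega)\,u(b;\omega-b+a)-u(a;\omega).$$
A *blind* strategy sees past actions and has no other information about $u$. The rivals choose $\omega_t$ jointly. They know $u$, her strategy and the history, but not her current random draw. If $x_t$ is her mixed action, her expected average loss is
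$$L_T=\mathbf E\Big[\frac1T\sum_{t=1}^T\langle g(\omega_t),x_t\rangle\Big].$$

Define the *price of copying* by
$$\kappa(u)=\max_{\mu\in\Delta(\Omega)}\big\langle \mathbf E_\mu\, g,\ \mathbf E_\mu\, y\big\rangle .$$
This is the most she loses when the rivals draw from a fixed distribution and she copies a random rival from an independent draw. A unanimous profile shows that $\kappa\ge0$, and clearly $\kappa\le1$.

The price is zero whenever $g(\omega)=Sy(\omega)$ for an antisymmetric matrix $S$. This covers all symmetric two-person games. It also covers round-robin contests $u(a;\omega)=\frac12+(Ay(\omega))_a$ with $A$ antisymmetric, for which $S=-\frac N{N-1}A$.

Let $\tau(n,N,\epsilon)$ be the least $T$ for which some blind strategy guarantees $L_T\le\kappa(u)+\epsilon$ in every game against all rivals.

**Theorem 1.1.** *For all $N\ge2$, $0<\epsilon<1/4$ and $n\ge\epsilon^{-4}$,*
$$\tau(n,N,\epsilon)=n^{\Theta(\min\{N,\,1/\epsilon\})},$$
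*with absolute constants in the exponent. For fixed $N\ge23$ and fixed $\epsilon\le1/(48N)$, it lies between $\Omega(n^{N-3})$ and $O(n^N)$.*

Section 3 also shows that $\kappa$ is the right benchmark, game by game. Section 4 characterizes the population games of price zero and finds the exact constant in the exponent for them. We then treat teams of copycats, and extend the learning equilibrium of [9] to $N$ players.

For comparison, suppose that the newcomer observes her own loss each round and no actions. The best fixed action in hindsight has average loss at most $\kappa$. A bandit algorithm [2] therefore reaches $\kappa+\epsilon$ in $O(n\epsilon^{-2}\log(n/\epsilon))$ rounds, whatever $N$ is.

Several of our tools come from approachability and calibration.

- Our first strategy is an instance of Bernstein and Shimkin's response-based form [3] of Blackwell's method [4].
- Our second uses harmonic weights and the Hilbert transform, as Fishelson and Mohri [10] do for calibration. Once $\kappa$ is identified, their results also give an $n^{O(1/\epsilon)}$ upper bound.
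- Randomly labeled trees appear in the calibration lower bounds of Peng [14], of Zou (as described in [16]) and of Tang [16]. The last two use tests that are unpredictable now and detect all later outcomes, as we do.

Calibration lower bounds do not imply ours, since a copycat need not be calibrated. Our tests must be the payoffs of one fixed symmetric game whose price is small.

## 2 The Copycat Strategies

The first strategy is suited to few players. As in [9], the newcomer solves a pretend zero-sum game each round. Here the pretend payoffs record how far actual play has drifted from ideal copying.

**LEDGER strategy**

- Start with $P_1=0\in\mathbb R^{n\times\Omega}$.
- On round $t=1,2,\dots$:
  - Solve the zero-sum game $P_t$, in which the row player minimizes. Let $x_t$ and $\mu_t$ be optimal row and column strategies, and let $z_t=\mathbf E_{\mu_t}y$.
  - Play $x_t$ and observe $\omega_t$.
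  - Set $P_{t+1}=P_t+x_te_{\omega_t}^{\top}-z_t\mu_t^{\top}$.

**Theorem 2.1.** *In every symmetric game, against any rivals and for every $T$, LEDGER guarantees*
$$L_T\le\kappa(u)+\sqrt{2n^N/T}.$$

*Proof.* By optimality, $x_t^\top P_te_{\omega_t}\le \operatorname{val}(P_t)\le z_t^\top P_t\mu_t$. So the increment has nonpositive inner product with $P_t$. It is a difference of two probability vectors, so its squared Euclidean norm is at most 2. Hence $\|P_{T+1}\|_2^2\le2T$.

Regard $g$ as a matrix with at most $n^N$ entries, all in $[-1,1]$. Then
$$\sum_t\langle g(\omega_t),x_t\rangle=\sum_t\langle \mathbf E_{\mu_t}g,z_t\rangle+\langle g,P_{T+1}\rangle\le\kappa T+\sqrt{2n^NT}.\qquad\square$$

The second strategy is suited to many players. It needs to know only the horizon and one action. Let $Z_t=\sum_{j=1}^t1/j$, with $Z_0=0$.

**HARMONIC strategy**

- On round $t$, select each earlier round $s$ with probability $\frac1{(t-s)Z_T}$, and copy a uniformly random rival from that round.
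- With the remaining probability, play any fixed action.

**Theorem 2.2.** *There is an absolute constant $C$ with the following property. Suppose that for each $\omega$ the entries of $g(\omega)$ lie in an interval of length $\rho\le2$. Then against any rivals and for $T\ge2$, HARMONIC guarantees*
$$L_T\le\kappa(u)+\frac{(\rho/2)\ln n+C}{\ln T}.$$

One may always take $\rho=2$. The proof uses a discrete form of Zygmund's inequality [17], which we prove in order to get the constant.

**Lemma 2.3.** *Let $y_1,\dots,y_T\in\Delta([n])$ and $h_t=\sum_{s\ne t}y_s/(t-s)$. Then*
$$\sum_t\|h_t\|_1\le2T\ln n+O(T).$$

*Proof.* Fix an action $a$. Put $f_s=y_{s,a}\in[0,1]$ and $m=\sum_sf_s$, and assume $m>0$. The function
$$G(z)=\sum_s\frac{f_s}{1-i(z-s)}$$
is analytic on the closed upper half-plane, has positive real part there, and is $O(1/|z|)$. On the real line write $G=v+iw$, so that
$$v(x)=\sum_s\frac{f_s}{1+(x-s)^2},\qquad w(x)=\sum_s\frac{f_s\,(x-s)}{1+(x-s)^2}.$$
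We have $\int v=\pi m$ and $v\le1+\pi$.

Both $G^2$ and $G\log(1+nG)$ are analytic and $O(|z|^{-2})$ in the half-plane. Their integrals over $\mathbb R$ therefore vanish. The first gives $\int w^2=\int v^2$, and so
$$\int v|G|\le\sqrt2\int v^2\le6\pi m.$$
The real part of the second, followed by Jensen's inequality for the density $v/(\pi m)$, gives
$$\int |w|\arctan\frac{|w|}{v+1/n}=\int v\ln|1+nG|\le\pi m\ln(1+6n).$$
The integrand on the left is nonnegative. It is also at least $\frac\pi2|w|-v-\frac1n$, because $\arctan x\ge\frac\pi2-\frac1x$ for $x>0$. Thus
$$\int_1^{T+1}|w|\le2m\ln(1+6n)+2m+\frac{2T}{\pi n}.$$

For $x\in[t,t+1]$, termwise comparison gives
$$|h_{t,a}-w(x)|=O\Big(\sum_s\frac{f_s}{1+(t-s)^2}\Big).$$
These errors total $O(m)$ over $t$. Summing over the $n$ actions, whose masses $m$ add up to $T$, proves the lemma. $\square$

*Proof of Theorem 2.2.* Fix any realized sequence of profiles. Put $y_t=y(\omega_t)$, $\tilde g_t=g(\omega_t)-\kappa\mathbf 1\in[-2,1]^n$ and $B_{ts}=\langle\tilde g_t,y_s\rangle$.

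Since $\sum_t(Z_T-Z_{t-1})=T$, the fixed action has total weight $T/Z_T$. Therefore
$$Z_T\sum_t\langle\tilde g_t,x_t\rangle\le T+\sum_{s<t}\frac{B_{ts}}{t-s}
=T+\frac12\sum_{s\ne t}\frac{B_{ts}}{|t-s|}+\frac12\sum_t\langle\tilde g_t,h_t\rangle.\tag{1}$$

We first bound the middle term. For any set $I$ of rounds, the definition of $\kappa$, applied to the empirical distribution on $I$, gives
$$\sum_{s,t\in I}B_{ts}\le0.\tag{2}$$
For $\ell\ge2$ let $c_\ell=\frac1{\ell-1}-\frac2\ell+\frac1{\ell+1}>0$. Summation by parts shows that $\sum_\ell c_\ell(\ell-j)_+$ equals $1/j$ for $j\ge1$, and equals $3/2$ for $j=0$.

Exactly $(\ell-|t-s|)_+$ intervals of $\ell$ consecutive integers contain both $s$ and $t$. Apply (2) to the intersection of each such interval with $[T]$, and add with weights $c_\ell$. This yields
$$\sum_{s\ne t}\frac{B_{ts}}{|t-s|}\le-\frac32\sum_tB_{tt}\le3T.$$

For the last term of (1), subtract from $\tilde g_t$ the midpoint of its range. This gives
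$$\langle\tilde g_t,h_t\rangle\le\frac\rho2\|h_t\|_1+2|\langle\mathbf 1,h_t\rangle|.$$
Here $|\langle\mathbf 1,h_t\rangle|=|Z_{t-1}-Z_{T-t}|\le(Z_T-Z_{t-1})+(Z_T-Z_{T-t})$, which sums to $2T$.

By Lemma 2.3, the right side of (1) is at most $(\rho/2)T\ln n+O(T)$. Divide by $TZ_T$ and use $Z_T\ge\ln T$. $\square$

## 3 The Limits of Copying

### 3.1 The Price Cannot Be Lowered

For $c\in\mathbb R^n$ let $u^c(a;\omega)=u(a;\omega)+c_a$. This changes the cost of each action and leaves the interaction between players alone. Call a game *solitary* if each payoff depends only on the player's own action.

**Theorem 3.1.** *Fix a symmetric game $u$ and a horizon $T$.*

1. *We have $\kappa(u^c)=\kappa(u)$ for all $c$. For some $c\in[-1,1]^n$, the rivals can force $L_T=\kappa(u)$ in $u^c$, even against a player who knows the game.*
2. *If a blind strategy guarantees $L_T\le\delta$ in all solitary games, then the rivals can force it to suffer $L_T\ge\kappa(u)-2\delta$ in $u$ itself.*

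*Proof.* Let the rivals draw independently each round from a distribution $\mu$ attaining $\kappa(u)$. Write $\bar g=\mathbf E_\mu g$ and $\bar y=\mathbf E_\mu y$.

The loss in $u^c$ is $g_a(\omega)+\langle c,y(\omega)\rangle-c_a$. The added terms cancel in the definition of $\kappa$. For $c=\bar g$, every action has expected loss $\langle\bar g,\bar y\rangle=\kappa(u)$. This proves part 1.

For part 2, let $z$ be the strategy's expected average mixed action against these rivals. Since the strategy is blind, $z$ is the same in every game. In the solitary game that pays 1 on $\{a:\bar y_a>z_a\}$ and 0 elsewhere, the loss is $\frac12\|\bar y-z\|_1$. Hence $\|\bar y-z\|_1\le2\delta$. In $u$ the loss is $\langle\bar g,z\rangle\ge\kappa(u)-2\delta$. $\square$

### 3.2 Copying Takes Exponentially Long

The rivals will follow a schedule in which the profitable actions are mostly ones they have yet to use.

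Take a complete ordered tree of depth $D$ and branching $M$. Identify its leaves, from left to right, with rounds $1,\dots,M^D$. Independently at each internal node, give the children distinct, uniformly random labels from $[H]$, where $H\ge M$.

Let $\lambda_j(t)$ be the label of the depth-$j$ node on the path to leaf $t$. Define *prizes* by
$$r^t_j(h)=\begin{cases}1&\text{if $h$ labels a later sibling of that node,}\\ 1/2&\text{if } j=D\text{ and }h=\lambda_D(t),\\0&\text{otherwise.}\end{cases}$$

**Lemma 3.2.**

1. *$r_j^t(\lambda_j(t))$ is $0$ for $j<D$ and $1/2$ for $j=D$.*
2. *If $s<t$, then $r_j^s(\lambda_j(t))=1$ for some $j$. In particular, different rounds have different label sequences.*
3. *Given the label sequences of all rounds before $t$, each fixed pair $(j,h)$ has $r_j^t(h)>0$ with probability at most $M/H$.*

*Proof.* Part 1 holds because siblings have distinct labels. For part 2, take the first depth at which the two paths differ.

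For part 3, prizes at depth $j$ go only to children of one node, and only to children that no earlier round has visited. Suppose that $i$ of its children have been visited. The labels of the rest form a uniform $(M-i)$-subset of the $H-i$ remaining labels, and $(M-i)/(H-i)\le M/H$. $\square$

**Theorem 3.3.** *Let $D$ be an integer with $20\le D\le N-3$, and let $1\le T\le\lfloor n/(96D^3)\rfloor^D$. For every blind strategy there are a symmetric game $u$ and a fixed sequence of rival profiles such that*
$$L_T\ge\kappa(u)+\frac1{48D}.$$

*Proof.* Use the tree with $M=\lfloor n/(96D^3)\rfloor$ and $H=48DM$. Put
$$\sigma=\Big\lfloor\frac{N-3}D\Big\rfloor\ge1,\qquad\theta=\frac\sigma{N-1},\qquad\text{so that}\quad\frac1{3D}\le\theta\le\frac1{20}.$$

*The schedule.* On round $t$ the rivals play as follows, using disjoint sets of actions for the different roles.

- For each $j\in[D]$, a group of $\sigma$ rivals plays the action $(j,\lambda_j(t))$.
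- One rival plays the check value $\sum_j\lambda_j(t)$, and another plays $\sum_jj\lambda_j(t)$.
- Each of the fewer than $D$ remaining rivals plays a fixed action of his own.

This uses at most $2DH+D^2H+D\le2D^2H\le n$ actions. Call the resulting profiles $\omega_t$ *codewords*, and write $y_t=y(\omega_t)$. No action has frequency above $\theta$ in a codeword.

Measure the distance between two multisets by the number of elements that must be replaced to turn one into the other. Distinct codewords are at distance at least 3. Indeed, if exactly one label differs, then both checks differ. If exactly two labels differ, then at least one check differs.

*The game.* Put $r^t(a)=r_j^t(h)$ for $a=(j,h)$, and $r^t(a)=0$ for all other actions. Define
$$u(a;\omega)=\begin{cases}r^t(a)&\text{if }\omega=\omega_t,\\ \theta/2&\text{if $\omega$ is not a codeword.}\end{cases}$$

We compute the losses against three kinds of profile.

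(i) Suppose $\omega=\omega_t$ and the newcomer plays $a$. A rival faces a codeword exactly when he also plays $a$. Hence
$$g_a(\omega_t)=(1-y_{t,a})\big(\theta/2-r^t(a)\big)\le\theta/2.\tag{3}$$

(ii) Call $\omega$ *near* if it is at distance 1 from a codeword. That codeword is unique, so $\omega=\omega_t-a+b$ for unique $t$, $a$ and $b$. The newcomer receives $\theta/2$. So does every rival, unless she plays this particular $a$.

If she does, the rivals playing $b$ receive $r^t(b)$. Either there is one such rival, or $b$ occurs in $\omega_t$. In the latter case there are at most $\sigma+1$ of them and $r^t(b)\le1/2$. In both cases their prizes total at most $\sigma$. So $g(\omega)$ vanishes outside the single coordinate $a$, where it is at most $\theta$.

(iii) For all other $\omega$, no player faces a codeword, and $g(\omega)=0$.

*The price is small.* Fix $\mu$. Let $p$, $p'$ and $p''$ be its masses on the three kinds of profile. We bound $\mathbf E\langle g(\omega),y(\omega')\rangle$ for independent $\omega,\omega'\sim\mu$.

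By (3) and Lemma 3.2, $g_a(\omega_t)\le\theta/2-r^t(a)$ for every $a$ except $(D,\lambda_D(t))$. At that action the excess is at most $\theta/2$. Thus
$$\langle g(\omega_t),y_s\rangle\le\frac\theta2-\langle r^t,y_s\rangle+\frac{\theta^2}2.$$
The lemma also gives $\langle r^t,y_s\rangle+\langle r^s,y_t\rangle\ge\theta$ for all $s$ and $t$, including $s=t$. The contributions are therefore as follows.

- Pairs of codewords contribute at most $p^2\theta^2/2$, after symmetrizing in $s$ and $t$.
- Pairs in which $\omega$ is a codeword and $\omega'$ is not contribute at most $p(1-p)\theta/2$, by (3).
- Pairs in which $\omega$ is near contribute at most $p'\theta(p''+2\theta)$. This follows from (ii), since no action has frequency above $2\theta$ in a codeword or a near profile.

Using $p'p''\le(1-p)^2/4$ and $p^2/2+2p'\le2$, the total is at most $\theta(1-p^2)/4+2\theta^2$. So for every labeling,
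$$\kappa(u)\le\theta/4+2\theta^2.$$

*The loss is large.* By Lemma 3.2, a blind player's expected prize on each round is at most $M/H$. By (3), her expected loss on each round is at least $(1-\theta)\theta/2-M/H$. Averaging over labelings gives
$$\mathbf E\big[L_T-\kappa(u)\big]\ge\frac\theta4-\frac52\theta^2-\frac MH\ge\frac\theta8-\frac1{48D}\ge\frac1{48D}.$$
Some labeling attains this bound. It fixes both the game and the rivals' sequence. $\square$

*Proof of Theorem 1.1.* Theorems 2.1 and 2.2 give
$$\tau\le\min\big\{\lceil2n^N/\epsilon^2\rceil,\ \lceil(e^Cn)^{1/\epsilon}\rceil\big\}.$$

For the lower bound let $D=\min\{N-3,\lceil1/(48\epsilon)\rceil-1\}$. If $D\ge20$, Theorem 3.3 gives
$$\tau>\lfloor n/(96D^3)\rfloor^D\ge n^{D/4},$$
using $n\ge\epsilon^{-4}$. The case $D=N-3$ gives the last claim of the theorem.

If $D<20$, then $\min\{N,1/\epsilon\}$ is bounded, and it suffices to show that $\tau>n/4$. For $T\le n/4$, choose distinct random actions $a_1,\dots,a_T$. Give $a_t$ rank $t$, and give all other actions rank 0. Take the round-robin contest with
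$$A(a,b)=\tfrac12\operatorname{sign}(\operatorname{rank}a-\operatorname{rank}b),$$
whose price is zero. Let all rivals play $a_t$ on round $t$. The newcomer's action has rank at least $t$ with probability at most $T/n\le1/4$. Her expected loss is therefore at least $1/4$. $\square$

We do not determine $\tau$ when $\epsilon$ is much smaller than $n^{-1/4}$.

## 4 Extensions

### 4.1 Large Populations

A *population game* is a map $U:\Delta([n])\to[0,1]^n$, where $U_a(y)$ is the payoff of action $a$ when the population plays $y$. The newcomer is too small to affect it. The population chooses $y_t$ adversarially, and she sees it after the round. Her loss is
$$g_a(y)=\langle U(y),y\rangle-U_a(y).$$

Define $\kappa(U)$ as before, with a supremum over finitely supported $\mu$. The proof of Theorem 2.2 applies unchanged, with $\rho=1$. So does the proof of Theorem 3.1, up to an arbitrarily small error if the supremum is not attained.

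The game is *monotone* (or *stable* [12]) if
$$\langle U(y)-U(y'),\,y-y'\rangle\le0\quad\text{for all }y,y'.$$
Examples include congestion games with nondecreasing latencies, Cournot markets with decreasing inverse demand and arbitrary costs, and random matching in symmetric zero-sum games. Sums of monotone games are monotone.

**Theorem 4.1.** *The following are equivalent for a population game $U$.*

1. *$U$ is monotone.*
2. *The worst-case loss of HARMONIC in $U$ is at most $o(1)$ as $T\to\infty$.*
3. *For every $c\in\mathbb R^n$, a player who knows the game can guarantee loss at most $o(1)$ in $U+c$.*

*Proof.* For independent $y,y'\sim\mu$,
$$\langle\mathbf E_\mu g,\mathbf E_\mu y\rangle=\mathbf E\langle U(y),y-y'\rangle=\tfrac12\mathbf E\langle U(y)-U(y'),y-y'\rangle.$$
If $U$ is monotone, then $\kappa(U+c)=0$ for all $c$, and Theorem 2.2 gives statements 2 and 3.

Otherwise, the uniform distribution on a violating pair shows that $\kappa(U)>0$. Part 1 of Theorem 3.1 then refutes statement 3. Part 2 refutes statement 2, since HARMONIC has uniformly vanishing loss in solitary games. $\square$

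The conclusion carries over to finitely many players when $U$ is Lipschitz. Suppose that $\|U(y)-U(y')\|_\infty\le\Lambda\|y-y'\|_1$, and evaluate $U$ at the frequencies of all $N$ players. This changes each loss by at most $4\Lambda/N$. A monotone $U$ thus gives an $N$-player game of price at most $4\Lambda/N$.

Let $L(n,T)$ be the minimax value of $L_T$ for blind strategies, over all monotone games with $n$ actions and all populations. The next theorem shows that HARMONIC is optimal, including the constant.

**Theorem 4.2.** *For every real $\beta\ge1$,*
$$\lim_{n\to\infty}L\big(n,\lfloor n^\beta\rfloor\big)=\frac1{2\beta}.$$

*Proof.* The upper bound is Theorem 2.2 with $\kappa=0$ and $\rho=1$.

For the lower bound, fix positive integers $q$ and $D$ with $D/q>\beta$. Use the tree of depth $D$ with
$$H=\lfloor(n/D)^{1/q}\rfloor,\qquad M=\lfloor H/\ln n\rfloor.$$
For large $n$ it has $M^D=n^{D/q-o(1)}\ge n^\beta$ leaves.

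Arrange the $D$ depths in a cycle. An action consists of one of the $D$ windows of $q$ consecutive depths, together with a label $h_j\in[H]$ for each depth $j$ in the window. There are $DH^q\le n$ such actions.

Let $y_t$ be uniform on the $D$ actions whose labels agree with those of round $t$. Let $U^t$ pay each action the largest of its $q$ prizes $r_j^t(h_j)$, and pay 0 to any leftover actions.

Each depth lies in exactly $q$ windows. By Lemma 3.2, for $s<t$,
$$\langle U^t,y_t\rangle=\langle U^s,y_s\rangle=\frac q{2D},\qquad\langle U^s,y_t\rangle\ge\frac qD,\qquad\langle U^t,y_s\rangle\ge0.$$
Hence $\langle U^t-U^s,y_t-y_s\rangle\le0$. So the pairs $(y_t,U^t)$ form a monotone set, and the points $y_t$ are distinct.

We use the Debrunner–Flor theorem [7]: if $K\subset\mathbb R^n$ is compact and convex and $S\subset\mathbb R^n\times K$ is monotone, then for every $y$ there is $v\in K$ such that $S\cup\{(y,v)\}$ is monotone. Take $K=[0,1]^n$. By Zorn's lemma, the pairs extend to a monotone game $U$ with $U(y_t)=U^t$.

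Let the population play $y_1,y_2,\dots$. By Lemma 3.2 and a union bound, a blind player's expected payoff on each round is at most $qM/H\le q/\ln n$. For some labeling, her average loss is therefore at least $q/(2D)-q/\ln n$. Let $n\to\infty$, and then let $D/q$ decrease to $\beta$. $\square$

Thus, for fixed $\epsilon<1/2$, matching a population to within $\epsilon$ takes $n^{1/(2\epsilon)+o(1)}$ rounds. One could instead play calibrated forecasts with $\ell_1$ error $2\epsilon$. By Zou's bound (see [16]), producing them takes $n^{(1+o(1))/\epsilon}$ rounds for small $\epsilon$ and large $n$. Direct copying needs about the square root of that.

### 4.2 Teams of Copycats

Now let $k$ blind players face $m$ informed ones, with $N=k+m$. Each side may use shared secret randomness. The loss is the informed side's payoff per head minus the blind side's. Whether the blind side can always draw depends on divisibility.

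**Theorem 4.3.** *Let $r$ be the remainder of $k$ modulo $m$. The blind team has a strategy that guarantees*
$$L_T\le r/k+\sqrt{2n^N/T}$$
*in every symmetric game. There is a symmetric game in which even a fully informed team of $k$ can be forced to lose at least $r/k-2k/n$. In particular, a team can asymptotically draw in all symmetric games if and only if $m$ divides $k$.*

*Proof.* For a distribution $\mu$ over $[n]^m$, define a team response $z(\mu)$. The team forms $\lfloor k/m\rfloor$ groups of size $m$, each playing an independent draw from $\mu$. The remaining $r$ members play a fixed action.

Against $\mu$, each group has the same expected payoff as the informed side, by symmetry. So the expected loss of $z(\mu)$ against $\mu$ is at most $r/k$. Run LEDGER with rows $[n]^k$, columns $[n]^m$ and $z_t=z(\mu_t)$. The proof of Theorem 2.1 gives the first claim.

For the second, pay 1 to a player if the number of players using her action is a multiple of $m$, and 0 otherwise. Let the $m$ rivals play one common, uniformly random action each round. With probability at least $1-k/n$, no team member plays it. In that event every rival receives 1 and at least $r$ team members receive 0. Otherwise the loss is at least $-1$. $\square$

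## 5 Learning Equilibrium

A *learning equilibrium* [6] is one strategy profile that is an equilibrium for a whole family of games. Feldman, Kalai and Tennenholtz constructed a welfare-optimal one for symmetric two-person games with one blind player. They emphasized the importance of finding general settings in which payoffs need not be observed.

One informed player turns out to suffice for any $N$, without shared randomness. Assume that everyone sees who played what. Let $\operatorname{opt}(u)$ be the largest payoff per head over all action profiles.

We first describe how blind players can punish a player $i$. For a full profile $\mathbf a$, let $e_j(\mathbf a)\in\mathbb R^{n\times\Omega}$ be the unit vector at $(a_j,\mathbf a_{-j})$, and put
$$\phi_j=e_j-\frac1N\sum_le_l.$$
Then $\langle u,\phi_j(\mathbf a)\rangle$ is player $j$'s payoff minus the mean payoff.

Let $P$ be the sum of $\phi_i(\mathbf a)$ over the previous rounds of punishment. The pretend game that pays $\langle P,\phi_j(\mathbf a)\rangle$ to player $j$ is symmetric and zero-sum. Every finite symmetric game has a symmetric mixed equilibrium [13]. The punishers select one by a fixed rule and play it independently.

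The strategy profile is as follows.

1. In the first $N$ rounds, the informed player spells out an optimal profile through his actions.
2. The players then rotate through the $N$ cyclic shifts of the announced profile.
3. The first player to depart from the rotation is punished forever by all the others. Ties are broken by index.

**Corollary 5.1.** *For every symmetric game $u$ and every $T$:*

1. *Under this profile, each player's average payoff is at least $\operatorname{opt}(u)-2N/T$.*
2. *A player who deviates alone, even with full knowledge of $u$, has expected average payoff at most $\operatorname{opt}(u)+2N/T+\sqrt{2n^N/T}$.*

*Proof.* A complete rotation gives each player, on average, the payoff per head of the announced profile. This is at most $\operatorname{opt}(u)$, with equality if the announcement is honest. At most $2N$ rounds belong neither to a complete rotation nor to the punishment. This proves part 1.

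In a symmetric equilibrium of a symmetric zero-sum game, everyone receives 0. So on each round of punishment $\mathbf E\langle P,\phi_i(\mathbf a)\rangle\le0$, whatever $i$ does. Since $\|\phi_i\|_2^2\le2$, we have $\mathbf E\|P\|_2^2\le2T$ at the end.

The deviator's expected total excess over the mean payoff during punishment is thus $\mathbf E\langle u,P\rangle\le\sqrt{2n^NT}$. The mean payoff never exceeds $\operatorname{opt}(u)$, and part 2 follows. $\square$
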